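# Returning Stationary Points by Comparisons: The Price of a Short List

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhang, Tao, Zhang and Li proposed a comparison-based algorithm that *visits* an $\epsilon$-stationary point of a function on $\mathbb R^n$ with Lipschitz Hessian in $\widetilde O(n^2/\epsilon^{1.5})$ queries, without learning which iterate it is. We determine how far this guarantee can be strengthened. Suppose that the algorithm must return $k$ points, may fail with probability $\delta$, and knows that the initial sublevel set has radius at most $R\le\infty$. With the other parameters set to one, let $N=\epsilon^{-1.5}\min\{\delta^{-1/k},\,1+R/k^{2/3}\}$. Under mild conditions on $n$ and $k$, we show that $\Omega(nN)$ classical or $\Omega(N)$ quantum comparisons are necessary, and that $\widetilde O(n^2N)$ suffice. We also show that returning one point with $\mathbb E\|\nabla f\|^2\le\epsilon^2$ takes $\widetilde\Theta(n/\epsilon^2)$ comparisons, however many derivatives are bounded. Returning two points restores the exponent $1.5$.

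## 1 Introduction

A point $x$ is $\epsilon$-stationary for $f\colon\mathbb R^n\to\mathbb R$ if $\|\nabla f(x)\|\le\epsilon$. We consider computing such a point when $f$ has $L_1$-Lipschitz gradient and $L_2$-Lipschitz Hessian, and the starting point satisfies $f(x_0)-\inf f\le\Delta$. The natural unit of work is
$$T=\Delta\sqrt{L_2}/\epsilon^{1.5}.$$

With numerical feedback, this task is well understood. Cubic regularization uses $O(T)$ second-order queries [2], which is optimal for randomized [3] and quantum [4] algorithms. With gradients alone, $\widetilde O(n+n^{1/3}T)$ queries suffice [5], and $\Omega(\min\{n^{1/3}T,T^{3/2}\})$ are necessary once $n\ge C\log T$ [6]. With function values alone, $\mathrm{poly}(n)\cdot T$ queries suffice [7]. In all these models the gradient norm of a candidate can be measured, so an algorithm can return a single point and never be wrong.

A comparison oracle reports only which of $f(x)$ and $f(y)$ is larger. This is enough for convex optimization [9, 10, 11]. For nonconvex functions with Lipschitz gradient, the stochastic three-point method (STP) has rate $O(n/\epsilon^2)$ [8]. Wang, Zhang, Tao, Zhang and Li [1] asked whether a Lipschitz Hessian improves the dependence on $\epsilon$, and gave the bound $\widetilde O(n^2T)$.

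Their algorithm returns all of its $O(T)$ iterates, because comparisons do not reveal gradient norms (see also [12, Proposition 2.3]). For users who need one point, they suggest a heuristic without a guarantee. The lower bounds in [3, 4, 6] say nothing about the cost of a shorter list, since they concern oracles that can test each candidate.

**Our results.** Suppose that $\{f\le f(x_0)\}$ lies within distance $R\le\infty$ of $x_0$. For a list size $k$ and a failure probability $\delta$, define
$$D=R\,(L_2/\Delta)^{1/3},\qquad N=T\cdot\min\Big\{\delta^{-1/k},\ 1+\frac{D}{k^{2/3}}\Big\}.\tag{1}$$

**Theorem 1 (Informal).** *Returning $k$ points that include an $\epsilon$-stationary point with probability $1-\delta$ requires $\Omega(nN)$ classical comparisons or $\Omega(N)$ quantum comparisons. It can be done with $\widetilde O(n^2N)$ classical comparisons.*

In the setting of [1], where $R=\infty$, a single output costs an extra factor $1/\delta$, even for quantum algorithms. A list of $\log(1/\delta)$ points costs only a constant factor. When $R$ is finite, a deterministic algorithm can return a single stationary point, at an extra factor of order $D$.

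The first of these facts changes the answer to the motivating question of [1] when error is measured in mean square.

**Theorem 2 (Informal).** *Let $R=\infty$. Returning one point $x$ with $\mathbb E\|\nabla f(x)\|^2\le\epsilon^2$ takes $\widetilde\Theta(n/\epsilon^2)$ classical comparisons, even if any fixed number of derivatives of $f$ are bounded. Returning two points with $\mathbb E\min_i\|\nabla f(x_i)\|^2\le\epsilon^2$ takes $\widetilde O(n^2/\epsilon^{1.5})$.*

For one point in mean square, the rate $n/\epsilon^2$ is therefore optimal in both $n$ and $\epsilon$, up to logarithms. Comparisons are polynomially weaker than function values for this task.

Theorem 1 is tight in $\epsilon,\delta,k,R,\Delta,L_2$ up to logarithms, but it leaves a gap of a factor $n$. Its lower bound assumes $n\gtrsim\log N$, $k\lesssim T/\log^{3/2}N$, $D\ge1$ and $L_1\ge\Delta^{1/3}L_2^{2/3}$. The formal statements are Theorems 4, 6 and 7.

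**Techniques.** Comparisons cannot distinguish $F$ from $\phi\circ F$ when $\phi$ is strictly increasing. We take a hard function $F$ whose gap far exceeds $\Delta$. We then choose $\phi$ to flatten all but $k$ random bands of its values below $F(x_0)$. The result has gap at most $\Delta$, and the algorithm fails if its outputs fall in the unflattened bands.

The difficulty is that the third derivative of $\phi\circ F$ contains $\phi'''\cdot(\nabla F)^{\otimes3}$. So $F$ must have a small gradient everywhere, while the hard functions of [3, 13] have slopes polynomial in their length. Section 3 builds a hard function of length $J$ with any prescribed slope $G$ between $\log J$ and $J^{2/3}$, inside a ball of radius $O(J/G)$.

The architecture is a descending channel in a rising background, supported by nested platforms. The channel goes back to Vavasis [14], and the closest construction is that of Zhou, Liu and Suzuki [13]. The platform centers form a multiscale random walk as in [15]. The new features are the control of the slope down to $\log J$ and the folding into a small ball.

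For the upper bound, we combine cutting planes from comparisons [10] with the principle that a failure of convexity exposes negative curvature [17, 18]. We do not use the Hessian estimator of [1], whose stated guarantee is contradicted by an example in Section 2. Sampling iterates at random, as in [19], gives the factor $\delta^{-1/k}$. For deterministic selection, we record where the level set of each iterate crosses one fixed segment, as in Wold's construction of a utility function [20]. Smoothness along the segment turns these positions into bounds on the decrease made by individual steps.

**Open questions.**

- What is the correct power of $n$ in Theorem 1, classically and quantumly?
- What happens for list sizes between $T/\log^{3/2}N$ and $T$, or in dimension $o(\log N)$?
- Can the logarithmic loss in the lower bound of Theorem 2 be removed?

## 2 Preliminaries

**Basic notation.** Norms are Euclidean, or the induced operator norms for matrices and tensors. We write $\mathbb B(x,r)$ for a closed ball and $\nabla^pf$ for the $p$-th derivative. Logarithms are base two. The letters $c,C$ denote positive absolute constants, and $c_p,C_p$ depend only on $p$. Their values may change from line to line.

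Fix a smooth nondecreasing function $h$ with $h=0$ on $(-\infty,0]$ and $h(t)+h(1-t)=1$. Let $\omega(t)=\int_0^th$. Then $\omega(t)=0$ for $t\le0$, and $\omega(t)=t-\frac12$ for $t\ge1$.

**The problem.** We take $x_0=0$. Let $\mathcal F$ be the class of functions with $L_1$-Lipschitz gradient and $L_2$-Lipschitz Hessian such that
$$f(0)-\inf f\le\Delta,\qquad \{f\le f(0)\}\subseteq\mathbb B(0,R).$$
On this sublevel set, $\|\nabla f\|\le\sqrt{2L_1\Delta}$.

A *$(k,\delta)$-algorithm* knows all parameters and outputs $k$ points, which it need not have queried. For every $f\in\mathcal F$, at least one of them must be $\epsilon$-stationary with probability at least $1-\delta$. We count queries in the worst case and do not count other computation. Throughout, $1\le k\le T$, $0\le\delta\le1/3$ and $N<\infty$.

Our algorithms tolerate arbitrary answers on ties. Our lower bounds use the answer $\mathbf 1\{f(x)>f(y)\}$.

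**Quantum notation.** As in [1], the quantum oracle is
$$O_f|x,y,b\rangle=|x,y,b\oplus\mathbf 1\{f(x)>f(y)\}\rangle.$$
The points range over any fixed countable subset of $\mathbb R^n$. An algorithm alternates queries with unitaries independent of $f$, and then measures.

**Monotone invariance.** If $\phi$ is strictly increasing, then $F$ and $\phi\circ F$ have the same classical and quantum oracles.

For example, let $u(x)=\sin x_1+\cos x_2-\cos x_3$ and $f_\pm=\pm e^{\pm u}$. These two functions have the same oracle and bounded derivatives of every order. At the origin, both have gradient $e_1$, and their Hessians are $\operatorname{diag}(\pm1,-1,1)$. Hence comparisons cannot estimate $\nabla^2f/\|\nabla^2f\|$ with error below $1$ and success probability $2/3$. This contradicts the guarantee stated for `ComparisonHE` in [1]. Theorem 5 gives a different proof that $\widetilde O(n^2T)$ comparisons suffice to visit an $\epsilon$-stationary point.

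**Gradient direction estimation using comparisons.** We use a variant of the deterministic estimator of [21]. Appendix A.1 gives the proof.

**Lemma 1.** *Let $f$ have $\Lambda$-Lipschitz gradient, let $\|\nabla f(z)\|\le\Lambda$, and let $0<\gamma\le\Lambda/2$. With $O(n\log(n\Lambda/\gamma))$ comparisons, one can deterministically find a unit vector $\hat g(z)$ such that $\|\nabla f(z)-a\hat g(z)\|\le\gamma$ for some $a\ge0$.*

## 3 A Long Channel with Gentle Walls

In this section, we construct the function behind all our lower bounds.

**Theorem 3.** *Let $J\ge2$ be an integer, $\log J\le G\le J^{2/3}$ and $n\ge C\log J$. Let $v_1,\dots,v_J$ be independent and uniform in the unit ball of $\mathbb R^{n-1}$. These vectors determine functions $F_1,\dots,F_J=F$ on $\mathbb R^n$ and sets $Z_1,\dots,Z_J$ with the following properties.*

1. *$F$ is smooth, $F(0)=0$, $F\ge-CJ$, and $\{F\le0\}\subseteq\mathbb B(0,CJ/G)$.*
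2. *$\|\nabla^pF\|\le C_pG^{\max\{3-p,0\}/2}$ for every $p\ge1$.*
3. *$\|\nabla F\|\ge c$ outside $Z_J$.*
4. *$F_j$ depends only on $v_1,\dots,v_j$ and equals $F$ outside $Z_j$. For each fixed $x$,*
$$\Pr[x\in Z_j\mid v_1,\dots,v_{j-1}]\le J4^{1-n}.$$

We first build a channel along a coordinate axis from $J$ tubes. Each tube starts thin, covering the stationary point left by its predecessor. It widens as it moves to a new random center, and then serves as a platform for later tubes. The platforms split the total depth among walls of many different widths. Finally, we fold the axis into a ball.

### 3.1 The straight channel

Write points as $(s,y)\in\mathbb R\times\mathbb R^{n-1}$. Set $K=128$, $B=K^3$, $A=41$ and $\psi(y)=\sqrt{1+\|y\|^2}-1$. Define $\bar r_{-1}=0$ and $\bar r_a=\max\{K^a,B^a/G\}$ for $a\ge0$. For $a\ge 0$ we have
$$K\bar r_a\le\bar r_{a+1}\le B\bar r_a,\qquad B^a\le\min\{\bar r_a^3,G\bar r_a\}.\tag{2}$$

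For $j\ge1$, define:

- its *level* $\nu(j)$, the largest $a$ with $B^a\mid j$, and its *size* $r_j=\bar r_{\nu(j)}$;
- its *parent* $\pi(j)$, the largest multiple of $B^{\nu(j)+1}$ below $j$, possibly zero;
- its *successor* $\sigma(j)=j+B^{\nu(j)}$, which satisfies $r_{\sigma(j)}\ge r_j$.

Starting from $o_0=0$ and $t_0=0$, define centers and times by
$$o_j=o_{\pi(j)}+\tfrac18Kr_jv_j,\qquad t_j=t_{j-1}+1+q_j,\qquad q_j=2Kr_j+1.$$

Suppose that $0\le i\le j\le J$, $B^a\mid i$ and $j<i+B^a$. Then
$$\|o_j-o_i\|\le K\bar r_{a-1}/7,\qquad t_j-t_i\le CB^a.\tag{3}$$
For the first bound, the chain of parents from $j$ reaches $i$ through distinct levels below $a$, and we sum a geometric series. For the second, at most $B^{a-b}$ indices in $(i,j]$ have level $b$. Also $\bar r_bB^{-b}\le K^{-2b}+1/G$, and at most $1+\log J\le2G$ levels occur.

Taking $i=0$ in (3) gives $t_J\le CJ$ and $\|o_j\|\le CJ/G$. Here we used $J^{1/3}\le J/G$, which also gives $r_j\le J/G$. Applying (3) to both $j$ and $j-1$, with $i=\pi(j)$ and $a=\nu(j)+1$, gives $\|o_j-o_{j-1}\|\le Kr_j/3$.

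The progress, center and radius of tube $j$ are
$$d_j(s)=\omega(\tau)-q_j\omega(\tau/q_j),\quad\text{where }\tau=s-t_{j-1}-1,$$
$$\gamma_j(s)=o_{j-1}+\frac{d_j(s)}{Kr_j}(o_j-o_{j-1}),\qquad \rho_j(s)=\frac18+\frac{d_j(s)}K.$$
The function $d_j$ is $0$ until time $t_{j-1}+1$ and equals $Kr_j$ from time $t_j$ on. Its derivative $h(\tau)-h(\tau/q_j)$ lies in $[0,1]$, and is at least $1/2$ for $1\le\tau\le q_j/2$. Consequently, for $p\ge1$,
$$\|\gamma_j'\|\le\tfrac13,\qquad |d_j^{(p)}|\le C_p(1+d_j)^{1-p},\qquad \min\{s,t_j+1\}-t_{j-1}\le C(1+d_j(s)).\tag{4}$$

Tube $j$ fades out as its successor grows. Set $\alpha_j(s)=1-h(2d_{\sigma(j)}(s)/r_j-1)$ if $\sigma(j)\le J$, and $\alpha_j=1$ otherwise. With $\gamma_0=0$, define
$$U_j(s,y)=-s+(A+1)\,\omega(s-t_j)+\psi(y-\gamma_j(s)),$$
$$\chi_j(s,y)=\mathbf 1\{s\ge t_{j-1}\}\;\alpha_j(s)\;h\Big(2-\frac{\|y-\gamma_j(s)\|}{\rho_j(s)}\Big),$$
$$\Psi_0=U_0,\qquad \Psi_j=(1-\chi_j)\Psi_{j-1}+\chi_jU_j.$$

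The difference $U_{j-1}-U_j$ vanishes at $s=t_{j-1}$. After that time its $s$-derivative lies in $[0,A+2]$, because $\gamma_j$ moves only during $[t_{j-1}+1,t_j]$. This derivative vanishes after $t_j+1$. By (4) and induction, for $s\ge t_{j-1}$,
$$0\le U_{j-1}-U_j\le C(1+d_j(s))\le C(t_j-t_{j-1}),\qquad U_j\le\Psi_j\le\Psi_{j-1}.\tag{5}$$
In particular, $-t_J-1\le\Psi_J\le U_0$ everywhere.

### 3.2 Properties of the straight channel

**Lemma 2.** *Let $1\le i<j\le J$. Near any point of $\operatorname{supp}\chi_j$, the function $\chi_i$ equals $0$ if $\sigma(i)<j$, equals $\alpha_i(s)$ if $\sigma(i)=j$, and equals $1$ if $\sigma(i)>j$.*

*Proof.* If $\sigma(i)\le J$, then $\alpha_i$ vanishes once $d_{\sigma(i)}\ge r_i$, which happens strictly before $t_{\sigma(i)}$. This proves the first case, and the second case when $d_j(s)>r_i$.

If $\sigma(i)>j$, then $\nu(j)<\nu(i)$, so $d_j\le Kr_j\le r_i$. Thus $d_j(s)\le r_i$ in all remaining cases. By (3),
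$$\|y-o_i\|\le\|o_{j-1}-o_i\|+\frac{d_j}3+2\rho_j\le\Big(\frac17+\frac13+\frac14+\frac2K\Big)r_i<r_i.$$
Since $s\ge t_i$, we have $\gamma_i(s)=o_i$ and $\rho_i(s)>r_i$. Hence $\chi_i=\alpha_i$ nearby.

Finally, suppose $j<\sigma(i)\le J$. Then $\sigma(j)\le\sigma(i)$, and $d_{\sigma(j)}(s)\le r_j$ on the support of $\alpha_j$. So either $d_{\sigma(i)}(s)=0$, or $\sigma(i)=\sigma(j)$ and $d_{\sigma(i)}(s)\le r_j<r_i/2$. In both cases $\alpha_i=1$ nearby. ∎

It follows that, near $\operatorname{supp}\chi_j$, the function $\Psi_{j-1}$ is a convex combination of $U_0,\dots,U_{j-1}$ with weights depending only on $s$. Therefore, in that region,
$$\|\nabla_y\Psi_{j-1}\|\le1,\qquad\text{and}\qquad \Psi_{j-1}=U_{j-1}\ \text{ when } s\le t_{j-1}+1.\tag{6}$$

**Lemma 3.** *Each $\Psi_j$ is smooth, and $\|\nabla^p\Psi_j\|\le C_pG^{\max\{3-p,0\}/2}$ for $p\ge1$.*

*Proof.* We have $\|\nabla^pU_i\|\le C_p$ for all $i$. Outside $\operatorname{supp}\chi_j$ we have $\Psi_j=\Psi_{j-1}$ locally, so it suffices to treat a point $(s,y)\in\operatorname{supp}\chi_j$.

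If $s<t_{j-1}+1$, then (6) shows that locally
$$\Psi_j=U_{j-1}-(A+1)\,\omega(s-t_{j-1})\,h(2-8\|y-o_{j-1}\|).$$
This is smooth with bounded derivatives, including across $s=t_{j-1}$.

Otherwise, write $\rho=\rho_j(s)$. Let $a\ge0$ be minimal with $\bar r_a>2d_j(s)$, so that $\bar r_a\le C\rho$. Let $i_0$ be the largest multiple of $B^a$ below $j$. If $i_0>0$, then $\sigma(i_0)\ge j$ and $r_{i_0}>2d_j(s)$, so Lemma 2 gives $\chi_{i_0}=1$ nearby. Thus only indices $i\ge i_0$ contribute to $\Psi_{j-1}$. For these indices, (5), (3) and (2) give
$$0\le U_i-U_j\le C(t_{j-1}-t_{i_0})+C\rho\le C\min\{\rho^3,G\rho\}.$$

The indices $i$ with $\sigma(i)=j$ have distinct levels. So at most one of them has $d_j(s)\in[r_i/2,r_i]$, and for that one $r_i\asymp\rho$. All other cutoffs $\chi_i$ with $i<j$ are locally $0$ or $1$. Hence locally
$$\Psi_j=U_j+(1-\chi_j)\sum_i\lambda_i(s)(U_i-U_j),$$
where the sum has at most two terms, and $|\lambda_i^{(p)}|\le C_p\rho^{-p}$ by (4).

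Likewise, $\|\nabla^p\chi_j\|\le C_p\rho^{-p}$, since $\alpha_j$ varies only when $d_{\sigma(j)}\asymp r_j\asymp\rho$. The product rule gives
$$\|\nabla^p\Psi_j\|\le C_p\big(1+\min\{\rho^{3-p},G\rho^{1-p}\}\big).$$
Since $\rho\ge1/8$, this is $O(G)$ for $p=1$, $O(\sqrt G)$ for $p=2$, and at most $C_p$ for $p\ge3$. ∎

**Lemma 4.** *Let $S_j=\{t_j\le s\le t_j+1,\ \|y-o_j\|\le1/8\}$. Then $\partial_s\Psi_j\ge A$ for $s\ge t_j+1$, and $\|\nabla\Psi_j\|\ge1/20$ outside $S_j$.*

*Proof.* We have $\partial_sU_j\le-2/3$ for $s\le t_j$, and $\partial_sU_j=A$ for $s\ge t_j+1$. Where $\|y-\gamma_j\|\ge1/8$, the derivative of $U_j$ in the outward direction $e=(y-\gamma_j)/\|y-\gamma_j\|$ is at least $1/9$. So $U_j$ satisfies both claims, which settles $j=0$. We proceed by induction.

For $s\ge t_j+1$ we have $\partial_s\chi_j\le0$. By (5),
$$\partial_s\Psi_j=(1-\chi_j)\partial_s\Psi_{j-1}+\chi_jA+(U_j-\Psi_{j-1})\partial_s\chi_j\ge A.$$

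Points outside $\operatorname{supp}\chi_j$ are covered by the induction hypothesis, because $S_{j-1}\subseteq\operatorname{supp}\chi_j$. It remains to treat points of the support with $s\le t_j+1$, where $\alpha_j=1$.

If $\|y-\gamma_j\|\le\rho_j$, then $\nabla\Psi_j=\nabla U_j$ and we are done. Otherwise, $\partial_e\chi_j\le0$ and (5) give
$$\partial_e\Psi_j\ge(1-\chi_j)\,\partial_e\Psi_{j-1}+\chi_j/9.$$
There are three cases.

- If $s\le t_{j-1}+1$, then $\partial_e\Psi_{j-1}\ge1/9$ by (6). Hence $\partial_e\Psi_j\ge1/9$.
- If $\chi_j\ge19/20$, we use $\partial_e\Psi_{j-1}\ge-1$ from (6). Hence $\partial_e\Psi_j\ge1/18$.
- Otherwise, differentiate along $\xi=(1,u)$, where $u=\gamma_j'+\rho_j'(y-\gamma_j)/\rho_j$ and $\|u\|\le1$. Then $\partial_\xi\chi_j=0$ and $\partial_\xi U_j\ge-1$. By induction and (6), $\partial_\xi\Psi_{j-1}\ge A-1$. Hence $\partial_\xi\Psi_j\ge(A-1)/20-1=1$, and $\|\xi\|\le2$. ∎

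**Lemma 5.** *For $1\le j\le J$, let $Y_j=S_J\cup\bigcup_{i>j}\operatorname{supp}\chi_i$. Given $v_1,\dots,v_{j-1}$, a fixed point lies in $Y_j$ with probability at most $J4^{1-n}$.*

*Proof.* Fix $i>j$ and put $d=d_i(s)$, which is not random. Membership in $\operatorname{supp}\chi_i$ requires $\|y-\gamma_i(s)\|\le1/4+d/64$.

If $d\ge16$, use the fact that $v_i$ has coefficient $d/8$ in $\gamma_i(s)$. If $d<16$, use the fact that $v_{i-1}$ has coefficient at least $14$. In either case, once the other vectors are fixed, a vector with index at least $j$ must lie in a given ball of radius $1/4$. This has probability at most $4^{1-n}$.

The same argument with $v_J$ handles $S_J$. A union bound completes the proof. ∎

### 3.3 Proof of Theorem 3

The next lemma, proved in Appendix A.2, coils a cylinder of width $w$ and length $Gw$ into a ball of radius $O(w)$.

**Lemma 6.** *There is an absolute constant $c_1\in(0,1)$ such that the following holds. Let $G,w\ge1$ and $n\ge C\log(2G)$. Then $\Omega=\{(s,y):\|y\|<c_1w\}$ has a smooth embedding $\Phi$ into $\mathbb R^n$ with these properties.*

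1. *$\Phi$ is the identity for $s\le3w$, and $\|\Phi(s,y)\|\le Cw+s/G$ for $s\ge0$.*
2. *$\|\nabla^p\Phi\|$ and $\|\nabla^p\Phi^{-1}\|$ are at most $C_pw^{1-p}$ for $p\ge1$.*
3. *For $s\ge3w$, the first coordinate satisfies $\Phi_1\ge2w$ and $\partial_s\Phi_1\ge1/(2G)$.*

*Proof of Theorem 3.* Take $w=C_1J/G$, with $C_1\ge1$ so large that all the sets $\operatorname{supp}\chi_j$ and $S_j$ lie in $\{\|y\|<c_1w/4\}$. Note that $w\ge\sqrt G$. Define a background and a cutoff by
$$V(z)=U_0(z)+C_2Gw\,\omega(z_1/w-1),$$
$$\zeta(s,y)=h\Big(2-\frac{4\|y\|}{c_1w}\Big)\,h\Big(2-\frac{s-t_J}w\Big).$$
Set $Z_j=\Phi(Y_j)$. Let $F_j=V$ outside $\Phi(\Omega)$, and inside it let
$$F_j\circ\Phi=\zeta\Psi_j+(1-\zeta)\,V\circ\Phi.$$
Since $\Phi$, $V$ and $\zeta$ are not random, property 4 follows from Lemma 5.

*Property 1.* The difference $F-V$ is supported in the compact set
$$\mathcal C=\Phi(\{0\le s\le t_J+2w,\ \|y\|\le c_1w/2\})\subseteq\mathbb B(0,Cw).$$
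Thus $F$ is smooth, and $F(0)=0$. We have $V\ge U_0\ge-1$ and $\Psi_J\ge-CJ$. Outside $\mathcal C$, the inequality $F\le0$ forces $U_0\le0$, which holds only in $\mathbb B(0,C)$.

*Property 2.* The function $V$ satisfies the required bounds because $w\ge\sqrt G$. So does $\Psi_J\circ\Phi^{-1}$, by Lemmas 3 and 6 and the chain rule. On $\mathcal C$, both functions are $O(Gw)$ in absolute value, and $\|\nabla^p(\zeta\circ\Phi^{-1})\|\le C_pw^{-p}$. The product rule gives the claim.

*Property 3.* We first show that $\partial_s(V\circ\Phi)\ge A$ for $s\ge w$. This is clear for $s\le3w$. For $s\ge3w$, Lemma 6 bounds this derivative below by $C_2/2-C$, and we choose $C_2$ large. Since $V\circ\Phi=U_0$ for $s\le w$, it follows that $V\circ\Phi\ge U_0\ge\Psi_J$ on $\Omega$.

Where $\zeta=1$ or $s\le w$, the gradient of $F\circ\Phi$ is that of $\Psi_J$, and Lemma 4 applies. Elsewhere in $\Omega$, either $\Psi_J=U_0$ locally or $s\ge t_J+1$. In both cases $\partial_s\Psi_J\ge A$. Together with $\partial_s\zeta\le0$, this gives $\partial_s(F\circ\Phi)\ge A$. As $\|\nabla\Phi\|\le C$, the property holds on $\Phi(\Omega)$.

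Finally, $\|\nabla V\|\ge1/9$ outside $S_0$, and $S_0\subseteq\Phi(\Omega)$. ∎

## 4 Lower Bounds for Short Lists

In this section, we prove the lower bound of Theorem 1.

**Theorem 4.** *Suppose that $D\ge1$, $L_1\ge\Delta^{1/3}L_2^{2/3}$, $n\ge C\log(2N)$ and $T\ge Ck\log^{3/2}(2N)$. Then every classical $(k,\delta)$-algorithm makes $\Omega(nN)$ queries, and every quantum $(k,\delta)$-algorithm makes $\Omega(N)$ queries.*

We first show that a cheap algorithm does not reach the end of the channel. We then reparametrize the values so that the function belongs to $\mathcal F$.

### 4.1 Reaching the end of the channel

**Lemma 7.** *In the setting of Theorem 3, let $n\ge C\log(kJ)$. Suppose that an algorithm makes at most $nJ$ classical queries, or at most $J-1$ quantum queries, to $F$. With probability at least $1/2$, all $k$ of its outputs lie outside $Z_J$.*

*Proof.* In the classical case, fix the random seed and split the queries into $J$ blocks of $n$. Consider the run in which block $j$ is answered using $F_j$. The state before block $j$ is determined by $v_1,\dots,v_{j-1}$.

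From that state, at most $(k+2)2^n$ points can be queried in the block or, if $j=J$, output after it. By property 4, the probability that any of these points lies in $Z_j$, for any $j$, is at most
$$(k+2)2^nJ^24^{1-n}\le1/2.$$
If none does, this run coincides with the run on $F$, and its outputs avoid $Z_J$.

In the quantum case, we use the hybrid argument of [16]. Let $|\varphi_j\rangle$ be the state obtained when the first $j$ queries use $F_1,\dots,F_j$, taken just before the next query or the measurement. It depends only on $v_1,\dots,v_j$.

The expected squared amplitude of $|\varphi_{j-1}\rangle$ on pairs that meet $Z_j$ is at most $\eta=2J4^{1-n}$. Hence
$$\mathbb E\,\big\|(O_F-O_{F_j})|\varphi_{j-1}\rangle\big\|\le2\sqrt\eta.$$
By the triangle inequality, the true final state is within expected distance $2J\sqrt\eta$ of $|\varphi_{J-1}\rangle$. Measuring the latter gives a point of $Z_J$ with probability at most $k\eta$. The true probability is therefore at most $k\eta+4J\sqrt\eta\le1/2$. ∎

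### 4.2 Hiding the steep bands

**Lemma 8.** *Let $m\ge2$ and $M,k\ge1$ be integers with $\log(Mm)\le m^{2/3}$, and let $n\ge C\log(kMm)$. Put $k'=\min\{k,M\}$. There is a random smooth function $f$ that always satisfies*
$$f(0)-\inf f\le Ck'm,\qquad \{f\le f(0)\}\subseteq\mathbb B(0,CMm^{1/3}),$$
$$\|\nabla^pf\|\le C_pm^{1-\min\{p,3\}/3}\quad(p\ge1).$$
*For any algorithm with at most $nMm$ classical or $Mm-1$ quantum queries, all $k$ outputs have $\|\nabla f\|\ge c$ with probability at least $\frac12\binom M{k'}^{-1}$.*

*Proof.* Take $F$ from Theorem 3 with $J=Mm$ and $G=m^{2/3}$. Choose $W=Cm$ so that $F\ge-MW$. For $1\le i\le M$, call the interval $[-iW,-(i-1)W]$ *band $i$*.

Let $I$ be a uniformly random $k'$-subset of $\{1,\dots,M\}$, independent of $F$. Put $f=\phi\circ F$, where $\phi(0)=0$ and
$$\phi'(u)=\frac1M+h\Big(\frac uW+1\Big)+\sum_{i\in I}h\Big(\frac uW+i+1\Big)\,h\Big(2-i-\frac uW\Big).$$
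Then $\phi$ is strictly increasing, so the initial sublevel set is unchanged. Moreover, $\phi'\ge1$ on $[0,\infty)$ and on every band in $I$.

Each term of the sum is supported on an interval of length $3W$. So the gap of $f$ is at most $(3k'+2)W$. These intervals have bounded overlap, so $|\phi^{(l)}|\le C_lm^{1-l}$ for $l\ge1$.

Each term in the chain rule for $\nabla^pf$ is a product of $\phi^{(l)}$ and derivatives of $F$ of orders $p_1+\dots+p_l=p$. By property 2, its norm is at most
$$C_p\,m^{1-l}\prod_{i=1}^l m^{1-\min\{p_i,3\}/3}\le C_p\,m^{1-\min\{p,3\}/3}.$$

By monotone invariance, the algorithm runs on $f$ exactly as it does on $F$. So $I$ is independent of the pair consisting of $F$ and the outputs. By Lemma 7, all outputs have $\|\nabla F\|\ge c$ with probability at least $1/2$.

The negative values of $F$ at the outputs are covered by at most $k'$ bands. The set $I$ contains all of these bands with probability at least $\binom M{k'}^{-1}$. In that event, $\|\nabla f\|\ge\|\nabla F\|$ at every output. ∎

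### 4.3 Proof of Theorem 4

*Proof.* Let $\mu=N/T\ge1$, and let $c_2$ be a small constant. Choose
$$(m,M)=\begin{cases}(\lfloor c_2T\rfloor,\ 1),&\mu\le12,\\ (\lfloor c_2T/k\rfloor,\ \lfloor k\mu/6\rfloor),&\mu>12.\end{cases}$$
In the second case, $k\le M\le k(\mu-1)\le Dk^{1/3}$. In both cases,
$$\Omega(N)\le Mm\le N,\qquad k'm\le c_2T,\qquad Mm^{1/3}\le D(c_2T)^{1/3}.$$
The hypotheses of Lemma 8 follow from those of the theorem.

Rescale the function of Lemma 8 to $\lambda f(x/r)$. Choose $r\asymp\sqrt{\epsilon/L_2}$ and $\lambda\asymp\epsilon r$ so that the gradient threshold $c$ becomes $2\epsilon$ and the third derivative is bounded by $L_2$. The gap, the Lipschitz constant of the gradient, and the sublevel radius are then at most
$$Cc_2\Delta,\qquad Cc_2^{1/3}\Delta^{1/3}L_2^{2/3},\qquad Cc_2^{1/3}R,$$
respectively. The last bound uses $DT^{1/3}=R\sqrt{L_2/\epsilon}$. For small $c_2$, the rescaled function belongs to $\mathcal F$.

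Suppose that an algorithm stays within the query budget of Lemma 8. If $\mu\le12$, it fails with probability at least $1/2>\delta$. If $\mu>12$, it fails with probability at least
$$\frac12\binom Mk^{-1}\ge\frac12\Big(\frac k{eM}\Big)^k\ge\frac12\Big(\frac6{e\mu}\Big)^k>\mu^{-k}\ge\delta.$$
These probabilities are averages over $f$. So the failure probability exceeds $\delta$ for some fixed member of $\mathcal F$. ∎

## 5 A Descent Step by Comparisons

In this section, we give a deterministic step that produces a new iterate $x^+$ and a single candidate $y$. The candidate has a small gradient unless the step makes a large decrease.

Let $f(x)\le f(0)$ and $r>0$. We work with $\tilde f(u)=f(x+ru)/(L_2r^3)$, whose Hessian is $1$-Lipschitz. The number
$$\Lambda=2+\frac{\sqrt{2L_1\Delta}+L_1r}{L_2r^2}$$
bounds both the Lipschitz constant of $\nabla\tilde f$ and its norm on the unit ball.

> **Algorithm 1:** `ComparisonStep`$(x,r)$
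>
> 1. Set $b=\lceil\log\Lambda\rceil$, $\tau_j=2^{-j}$, $\eta=\tau_b/(8\Lambda)$ and $y_0=0$. Let $\hat g$ be the estimator of Lemma 1 for $\tilde f$, with $\gamma=\tau_b/4$.
> 2. For $j=1,\dots,b$:
>    - Set $\mathcal K=\mathbb B(y_{j-1},\tau_j)$.
>    - Repeat $\lceil3n\ln(1/\eta)\rceil$ times: take the centroid $z$ of $\mathcal K$, and remove from $\mathcal K$ all $u$ with $\langle\hat g(z),u-z\rangle>0$.
>    - Let $\mathcal Z_j$ be the set of these centroids. Let $y_j$ minimize $\tilde f$ on $\mathcal Z_j$.
> 3. Set $w=y_b-\tau_b\hat g(y_b)$ and $u_j=(y_{j-1}+w)/2$. Let $\mathcal D$ consist of the unit vectors parallel to a nonzero vector $w-y_{j-1}$ or $u_j-z$, for $1\le j\le b$ and $z\in\mathcal Z_j$. Include both signs.
> 4. Let $u^+$ minimize $\tilde f$ on $\{0,w\}\cup\mathcal D$. Return $x^+=x+ru^+$ and $y=x+ry_b$.

**Theorem 5.** *Algorithm 1 makes $O(n^2\log^3(n\Lambda))$ comparisons. Its output satisfies $\|x^+-x\|\le r$, $f(x^+)\le f(x)$, and*
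$$\|\nabla f(y)\|\le7L_2r^2+\frac7r\big(f(x)-f(x^+)\big).$$

If $\tilde f$ were convex, each stage would essentially halve $\tilde f(y_j)-\tilde f(w)$. That argument uses convexity only along the directions in $\mathcal D$, and Step 4 tests exactly those directions.

*Proof.* The query count follows from Lemma 1. We have
$$\|w-y_{j-1}\|\le\tau_j+\dots+\tau_b+\tau_b=2\tau_j.$$
Hence $u_j\in\mathbb B(y_{j-1},\tau_j)$. All these balls, and $w$, lie in the unit ball.

Let $\theta=\tilde f(0)-\tilde f(u^+)\ge0$. For $d\in\mathcal D$, Taylor's theorem gives
$$-2\theta\le\tilde f(d)+\tilde f(-d)-2\tilde f(0)\le d^\top\nabla^2\tilde f(0)\,d+\tfrac13.$$
So the second derivative along $d$ is at least $-\mu$ throughout the unit ball, where $\mu=2\theta+2$.

Grünbaum's theorem [22] states that a halfspace whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume. Thus stage $j$ leaves less than an $\eta^n$ fraction of its initial ball. It must therefore remove a point from the copy of that ball shrunk by the factor $\eta$ about $u_j$.

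The centroid $z$ responsible for this cut satisfies $\langle\hat g(z),u_j-z\rangle\ge-2\eta\tau_j$. The number $a$ in Lemma 1 is at most $2\Lambda$, so
$$\langle\nabla\tilde f(z),u_j-z\rangle\ge-4\Lambda\eta\tau_j-2\gamma\tau_j\ge-\tau_j^2.$$
Apply the curvature bound first along $u_j-z$ and then along $w-y_{j-1}$. This gives
$$\tilde f(y_j)\le\tilde f(z)\le\tilde f(u_j)+(1+2\mu)\tau_j^2\le\frac{\tilde f(y_{j-1})+\tilde f(w)}2+3\mu\tau_j^2.$$

Put $a_j=(\tilde f(y_j)-\tilde f(w))/\tau_j$. The last inequality says that $a_j\le a_{j-1}+3\mu\tau_j$. Since $a_0\le\theta$, we get $a_b\le\theta+3\mu=7\theta+6$. On the other hand, the definition of $w$ gives
$$a_b\ge\|\nabla\tilde f(y_b)\|-2\gamma-\Lambda\tau_b/2\ge\|\nabla\tilde f(y_b)\|-1.$$
Thus $\|\nabla\tilde f(y_b)\|\le7(\theta+1)$, which is the claim after rescaling. ∎

## 6 Selecting a Short List by Comparisons

In this section, we prove the upper bound of Theorem 1. Here $\widetilde O$ hides factors polylogarithmic in $n$, $N$ and $2+L_1/\sqrt{L_2\epsilon}$.

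**Theorem 6.** *There is a classical $(k,\delta)$-algorithm that makes $\widetilde O(n^2N)$ comparisons. It is deterministic when the second term attains the minimum in (1).*

Set $r=\sqrt{\epsilon/(14L_2)}$. For $t=1,\dots,\ell$, let $(x_t,y_t)$ be the output of `ComparisonStep`$(x_{t-1},r)$, and put $\theta_t=f(x_{t-1})-f(x_t)\ge0$. Then
$$\sum_t\theta_t\le\Delta,\qquad \|\nabla f(y_t)\|\le\frac\epsilon2+\frac{7\theta_t}r.\tag{7}$$
Since $14^{3/2}<53$, the candidate $y_t$ is $\epsilon$-stationary whenever $\theta_t\le\Delta/(53T)$. We need to locate such a step without observing any $\theta_t$.

### 6.1 Measuring decreases along a segment

Assume $R<\infty$. Parametrize the segment from $x_\ell$ to $x_0$ by arclength $u\in[0,u_0]$, where $u_0\le R$. Let $\varphi(u)$ be the value of $f$ along it.

> **Algorithm 2:** `ComparisonSelect`$(k,m)$
>
> 1. Set $P=\lceil Dk^{-2/3}\rceil$ and $\eta=\Delta/(km)$. Run $\ell=4kPm$ steps.
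> 2. For $t=1,\dots,\ell$, use bisection to find $u_t\in[0,u_{t-1}]$ with $0\le\varphi(u_t)-f(x_t)\le\eta$. Call $u_{t-1}-u_t$ the *length* of step $t$.
> 3. Divide the steps into $2kP$ consecutive blocks of $2m$ steps. Keep the $k$ blocks of smallest total length.
> 4. In each kept block, take the shorter of its first and last $m$ steps. Take the shortest step $t$ in that half, and output $y_t$.

**Lemma 9.** *One of the $k$ selected steps satisfies $\theta_t\le8\Delta/(km)$. Step 2 of Algorithm 2 uses $\widetilde O(\ell)$ comparisons.*

*Proof.* We have $\varphi(0)\le f(x_t)\le\varphi(u_{t-1})$. So bisection, comparing each midpoint with $x_t$, maintains an interval whose endpoint values bracket $f(x_t)$. We take $u_t$ to be its right endpoint. Since $u_0\le\ell r$ and $|\varphi'|\le\sqrt{2L_1\Delta}+L_1\ell r$, logarithmically many comparisons suffice.

Put $\Delta'=\Delta/k$ and $\rho=(\Delta'/L_2)^{1/3}$. Every kept block has length at most $R/(kP)\le\rho$. At least one kept block has total decrease at most $\Delta'$. Consider that block, and let $a$ be the length of its shorter half. If $a=0$, the selected step has $\theta_t\le\eta$. So assume $a>0$.

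At the three positions that delimit the two halves, the values of $\varphi$ differ by at most $\Delta'+\eta\le2\Delta'$. Both first divided differences are therefore at most $2\Delta'/a$ in absolute value. By the mean value theorem for divided differences, $|\varphi''|\le4\Delta'/a^2$ somewhere in the block. Hence, throughout the block,
$$|\varphi''|\le4\Delta'/a^2+L_2\rho\le5\Delta'/a^2.$$

Somewhere in the shorter half we have $|\varphi'|\le2\Delta'/a$. So $|\varphi'|\le7\Delta'/a$ on that whole half. The selected step has length at most $a/m$, and thus $\theta_t\le7\Delta'/m+\eta=8\Delta/(km)$. ∎

### 6.2 Proof of Theorem 6

*Proof.* If the second term attains the minimum in (1), run Algorithm 2 with $m=\lceil424T/k\rceil$. By Lemma 9, one selected step has $\theta_t\le\Delta/(53T)$. The number of steps is $4kPm=O(N)$.

Otherwise, run $\ell=\lceil53T\delta^{-1/k}\rceil$ steps. Output the candidates at $k$ independent, uniformly random indices. By (7), at most $53T$ candidates fail to be $\epsilon$-stationary. The failure probability is therefore at most $(53T/\ell)^k\le\delta$.

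In both cases, each step costs $\widetilde O(n^2)$ comparisons by Theorem 5. ∎

## 7 One Point versus Two in Mean Square

In this section, we prove Theorem 2. For $p\ge3$, let $\mathcal G_p$ be the class of smooth functions with $f(0)-\inf f\le1$ and $\|\nabla^qf\|\le1$ for all $1\le q\le p$.

**Theorem 7.** *Fix $p\ge3$. Let $\epsilon$ be sufficiently small in terms of $p$, and let $n\ge C\log(1/\epsilon)$. The following hold on $\mathcal G_p$.*

1. *Returning one point with $\mathbb E\|\nabla f(x)\|^2\le\epsilon^2$ requires at least $c_p\,n\,\epsilon^{-2}\log^{-3/2}(1/\epsilon)$ classical comparisons. The same bound without the factor $n$ holds for quantum comparisons.*
2. *For that task, $O(n\epsilon^{-2}\log(n/\epsilon))$ classical comparisons suffice.*
3. *With $\widetilde O(n^2/\epsilon^{1.5})$ classical comparisons, one can return two points $x,x'$ with*
$$\mathbb E\min\{\|\nabla f(x)\|^2,\|\nabla f(x')\|^2\}\le\epsilon^2.$$

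*Proof.* For part 1, apply Lemma 8 with
$$k=1,\qquad m=\lceil(2\log(1/\epsilon))^{3/2}\rceil,\qquad M=\lfloor c_p/(m\epsilon)^2\rfloor,$$
where $c_p\le1$. Its hypotheses hold because $Mm\le\epsilon^{-2}$. Dividing the function by $C_pm$ places it in $\mathcal G_p$. An algorithm within the budget of Lemma 8 then has
$$\mathbb E\|\nabla f(x)\|^2\ge\frac1{2M}\Big(\frac c{C_pm}\Big)^2>\epsilon^2,$$
provided that $c_p$ is small. The budget is $nMm$ classical or $Mm-1$ quantum queries, which gives the claim.

For part 2, we use random search with geometric step sizes, in the spirit of [8, 9]. Let $\eta=\epsilon/\sqrt{2n}$. At each step, choose a uniformly random coordinate $i$. Move to the best of $x$ and the points $x\pm2^a\eta e_i$, over integers $a\ge0$ with $2^a\eta\le1$.

If $|\partial_if(x)|\ge\eta$, some step size lies between $|\partial_if(x)|/2$ and $|\partial_if(x)|$. It decreases $f$ by at least $\frac38(\partial_if(x))^2$. So the expected decrease is at least $\frac38(\|\nabla f(x)\|^2/n-\eta^2)$. A uniformly random one of the first $\ell=\lceil6n/\epsilon^2\rceil$ iterates therefore satisfies
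$$\mathbb E\|\nabla f\|^2\le\frac{8n}{3\ell}+\frac{\epsilon^2}2\le\epsilon^2.$$

For part 3, run $\ell=\lceil53T\rceil$ steps as in Section 6. Output $y_t$ and $y_{t'}$ for independent uniform indices $t,t'$. The variables $X=7\theta_t/r$ and $X'=7\theta_{t'}/r$ are independent, and each has mean at most $\epsilon/2$. Hence
$$\mathbb E\min\{X,X'\}^2\le\mathbb E[XX']\le\epsilon^2/4.$$
By (7), the smaller gradient norm is at most $\epsilon/2+\min\{X,X'\}$. Minkowski's inequality completes the proof. ∎

Part 1 depends on both the second moment and the absence of a radius bound. By (7), one random candidate already achieves $\mathbb E\|\nabla f\|\le\epsilon$ after $O(T)$ steps. By Theorem 6, one point can be selected without error after $O(T)$ steps when $D=O(1)$.

## References

[1] H. Wang, C. Zhang, X. Tao, Y. Zhang, T. Li. Finding stationary points by comparisons. arXiv:2606.27082, 2026.

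[2] Y. Nesterov, B. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.* 108, 2006.

[3] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.

[4] C. Zhang, T. Li. Quantum lower bounds for finding stationary points of nonconvex functions. arXiv:2212.03906, 2022.

[5] D. Adil, B. Bullins, A. Sidford, C. Zhang. Balancing gradient and Hessian queries in non-convex optimization. arXiv:2510.20786, 2025.

[6] W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Gradient-Hessian query tradeoffs: Matching lower bounds in logarithmic dimension. arXiv:2610.22208, 2026.

[7] N. Doikov, G. Grapiglia. First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians. *J. Sci. Comput.*, 2025.

[8] E. Bergou, E. Gorbunov, P. Richtárik. Stochastic three points method for unconstrained smooth minimization. *SIAM J. Optim.* 30, 2020.

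[9] D. Golovin, J. Karro, G. Kochanski, C. Lee, X. Song, Q. Zhang. Gradientless descent: High-dimensional zeroth-order optimization. ICLR, 2020.

[10] M. Karabag, C. Neary, U. Topcu. Smooth convex optimization using sub-zeroth-order oracles. AAAI, 2021.

[11] P. Richtárik, A. Mahran. Near-optimal smooth convex optimization with a comparison oracle. arXiv:2611.29533, 2026.

[12] Q. Chen, K. Scheinberg, Z. Xiong. First-order information from noisy comparison oracles. arXiv:2611.29941, 2026.

[13] H. Zhou, C. Liu, T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689, 2026.

[14] S. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.* 3, 1993.

[15] O. Dekel, J. Ding, T. Koren, Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. STOC, 2014.

[16] C. Bennett, E. Bernstein, G. Brassard, U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.* 26, 1997.

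[17] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. "Convex until proven guilty": Dimension-free acceleration of gradient descent on non-convex functions. ICML, 2017.

[18] O. Hinder. Cutting plane methods can be extended into nonconvex optimization. COLT, 2018.

[19] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.* 23, 2013.

[20] H. Wold. A synthesis of pure demand analysis. *Skandinavisk Aktuarietidskrift* 26, 1943.

[21] C. Zhang, T. Li. Comparisons are all you need for optimizing smooth functions. arXiv:2405.11454v1, 2024.

[22] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* 10, 1960.

[23] R. Bishop. There is more than one way to frame a curve. *Amer. Math. Monthly* 82, 1975.

## A Auxiliary Lemmas

### A.1 Gradient direction estimation

*Proof of Lemma 1.* Put $g=\nabla f(z)$ and $\eta=\gamma/((n+2)\sqrt n)$. For $\|v\|^2\le2$, comparing $z+\eta v/\Lambda$ with $z$ certifies either $\langle g,v\rangle\ge-\eta$ or $\langle g,v\rangle\le\eta$.

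Using $v=e_i$, orient the axes so that $g_i\ge-\eta$ for every $i$. Using $v=e_i-e_j$, scan for the largest coordinate. This finds an index $*$ with $g_i\le g_*+n\eta$ for all $i$.

For each $i\ne*$, bisect over $\alpha\in[0,1]$ using $v=e_i-\alpha e_*$. The bisection maintains
$$\alpha_i^-g_*-n\eta\le g_i\le\alpha_i^+g_*+n\eta.$$
Stop when $\alpha_i^+-\alpha_i^-\le\eta/\Lambda$, and set $\alpha_*^-=1$. Then $|g_i-\alpha_i^-\max\{g_*,0\}|\le(n+2)\eta$ for all $i$. So $\hat g=\alpha^-/\|\alpha^-\|$ has the required property. ∎

### A.2 Folding a cylinder

*Proof of Lemma 6.* Choose unit vectors $\xi_5,\xi_6,\dots\in\mathbb R^{n-1}$ with period $\lceil G\rceil+4$. We require distinct members of one period to have inner product at most $1/14$ in absolute value. Random vectors achieve this when $n\ge C\log(2G)$.

Let $\beta(t)=e^{-1/(4-t^2)}$ on $(-2,2)$, and $\beta=0$ elsewhere. Define the curve
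$$\Gamma(t)=\Big(t-(1-1/G)\,\omega(t-5),\ \ \sum_{i\ge5}\beta(t-i)\,\xi_i\Big).$$
It equals $(t,0)$ for $t\le3$. It satisfies $\Gamma_1'\ge1/G$ and $\|\Gamma^{(p)}\|\le C_p$ for $p\ge1$. Also $\|\Gamma(t)\|\le C+t/G$ for $t\ge0$.

We claim that, for $t<t'$,
$$\|\Gamma(t')-\Gamma(t)\|\ge c\min\{1,t'-t\}.\tag{8}$$
If $t'\le5$ or $t'-t\ge G$, the first coordinate proves this. Otherwise, the difference involves at most eight vectors $\xi_i$, all from one period. Their Gram matrix is at least $I/2$. The index $i\in(t'+\frac12,t'+\frac32]$ has coefficient
$$\beta(t'-i)-\beta(t-i)\ge c\min\{1,t'-t\},$$
because $\beta$ is nondecreasing on $(-\infty,0]$ and $\beta'\ge c$ on $[-\frac74,-\frac12]$. This proves (8), which also gives $\|\Gamma'\|\ge c$.

Let $\mathsf t=\Gamma'/\|\Gamma'\|$. Take the parallel normal frame [23], defined by $E'=-\mathsf t\,(\mathsf t')^\top E$ and $E(0)y=(0,y)$. Differentiation shows that $\mathsf t^\top E=0$ and $E^\top E=I$ for all $t$. Also $\|E^{(p)}\|\le C_p$. Set
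$$\Phi(s,y)=w\,\Gamma(s/w)+E(s/w)\,y.$$
For small $c_1$, we have $\partial_s\Phi=\lambda\Gamma'(s/w)$ with $\lambda\in[\frac12,2]$. This vector is orthogonal to the range of $\partial_y\Phi=E$. So $\nabla\Phi$ and its inverse are bounded by absolute constants.

To prove injectivity, rescale to $w=1$ and suppose that $z=\Phi(t,y)=\Phi(t',y')$. By (8), $|t-t'|\le Cc_1$. The function $u\mapsto\langle z-\Gamma(u),\Gamma'(u)\rangle$ vanishes at $t$ and $t'$. Between them, its derivative is $-\|\Gamma'\|^2+O(c_1)<0$. Hence $t=t'$, and then $y=y'$.

Properties 1 and 3 follow from those of $\Gamma$. For $w=1$, property 2 follows from the bounds on $\Gamma$, $E$ and $(\nabla\Phi)^{-1}$ by repeated differentiation. The general case follows by scaling. ∎
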